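\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Opt}{\mathit{Opt}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prob}{P_m|\mbox{2FL}|C_{\max}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.92\linewidth}\small #1\end{minipage}}\end{center}}

\begin{document}

\title{\bf On Faster Scheduling of Two-Stage Jobs\\ on a Fixed Number of Two-Stage Flowshops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study makespan minimization for $n$ two-stage jobs on $m$ identical two-stage flowshops, for fixed $m\ge2$. Let $R_0,T_0\ge1$ be the total times of the two stages. Wu, Chen, and Wang gave an exact algorithm of time $O(n(R_0T_0)^{m-1})$ and a $(1+\epsilon)$-approximation algorithm of time $O(n^{2m-1}/\epsilon^{2m-2})$. We give a deterministic exact algorithm of time $\Ot((R_0T_0)^{m-1})$, and we improve the known bound for the case in which $R_0$ and $T_0$ are far apart. For every fixed $\gamma>0$, we give a deterministic $(1+\epsilon)$-approximation algorithm that uses $O(n)+\Ot(\min\{n,\epsilon^{-\kappa}\}^{m+\gamma}/\epsilon^{2m-2})$ arithmetic operations, where $\kappa=(2m-2)/(3m-2)$. For small $\gamma$ this is $O(n+1/\epsilon^{8m/3-2})$. Finally, unless satisfiability of polynomial-size Boolean formulas can be decided exponentially faster than by exhaustive search, the exponent $2m-2$ cannot be lowered, either for exact algorithms with $R_0=T_0$ or for approximation schemes, even at the cost of any polynomial factor in $n$.

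\medskip
\noindent{\bf keywords.} scheduling, two-stage flowshop, pseudo-polynomial time algorithm, approximation scheme, conditional lower bound
\end{abstract}

\section{Introduction}

A {\it two-stage flowshop} has an $R$-processor and a $T$-processor that work in parallel. A {\it two-stage job} $J_j=(r_j,t_j)$ needs $r_j$ time units on the $R$-processor of some flowshop, and afterwards $t_j$ time units on the $T$-processor of the same flowshop. Operations cannot be interrupted. Following Wu, Chen, and Wang \cite{wcw}, we write $\prob$ for this problem:
\begin{quote}
Schedule a set $G$ of $n$ two-stage jobs on $m$ identical two-stage flowshops so that the last operation ends as early as possible.
\end{quote}
The minimum makespan is denoted by $\Opt$. Throughout, $m\ge2$ is a fixed constant, the times are nonnegative integers, and no job is $(0,0)$. We put $R_0=\sum_jr_j$ and $T_0=\sum_jt_j$, assume that both are positive, and let $T_{\min}$ and $T_{\max}$ be the smaller and the larger of the two. Thus $n\le2T_{\max}$. The notation $\Ot$ hides factors polylogarithmic in $T_{\max}$ for exact algorithms, and in $1/\epsilon$ for approximation algorithms.

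\subsection{Motivations}

The problem models servers that read data from disk and then send it over a network \cite{wcw}. The dynamic program of \cite{wcw} fills a table of dimension $2m-2$ once for every job. Its approximation version also loses a factor $n$ in every dimension, because the rounding errors of the jobs add up. It is natural to ask which of these costs are necessary. We show that the repeated passes over the table and the polynomial dependence on $n$ can be avoided, and we give evidence that the dimension of the table cannot be reduced.

\subsection{Previous related work}

One flowshop is scheduled optimally by Johnson's rule \cite{johnson}. For $m\ge2$ the problem is NP-hard. Vairaktarakis and Elhafsi \cite{ve} gave a pseudo-polynomial algorithm for $m=2$. The first fully polynomial-time approximation scheme (FPTAS) for fixed $m$ is due to Kovalyov \cite{kovalyov}, whose paper we know only through later accounts such as \cite{smm}. Dong {\it et al.}\ \cite{dong} gave a pseudo-polynomial algorithm and an FPTAS for fixed $m$, and both were improved in \cite{wcw}. The bounds of \cite{wcw}, listed below, are the best that we are aware of. Polynomial-time approximation schemes are also known for more stages \cite{tong} and for a number of flowshops that is part of the input \cite{dongptas,gong}. They address more general settings and are not fully polynomial.

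Factors of $n$ have been removed from other pseudo-polynomial algorithms. Bringmann \cite{bringmann} did so for {\sc Subset Sum}, and Fischer and Wennmann \cite{fw} for the total processing time of tardy jobs on a fixed number of machines.

Tight lower bounds under the Strong Exponential Time Hypothesis (SETH) were proved for {\sc Subset Sum} by Abboud {\it et al.}\ \cite{abhs}, and for several one-stage problems on $m$ machines by Bringmann, D\"urr, and W\k{e}grzycki \cite{bdw}. A subexponential algorithm for 3-SAT, which contradicts SETH, was announced in 2026 (see \cite{hyper}). We therefore start from satisfiability of general Boolean formulas, a source of hardness used in \cite{ahvw}. We know of no algorithm of time $2^{(1-\delta)N}$, with $\delta>0$ fixed, for all polynomial-size formulas on $N$ variables.

\subsection{Our main results}

We improve each of the three running times in \cite{wcw}, up to logarithmic factors. All the algorithms are deterministic and return a schedule. In the table, $V=T_{\min}^2+T_{\max}$, $\kappa=(2m-2)/(3m-2)$, and $\gamma>0$ is any constant. The last row counts arithmetic operations.
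\begin{center}\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
 & \cite{wcw} & this paper\\ \hline
exact (Theorem~\ref{thm:exact}) & $O(n(R_0T_0)^{m-1})$ & $\Ot((R_0T_0)^{m-1})$\\
exact (Theorem~\ref{thm:unbal}) & $O(nT_{\min}V^{m-1})$ & $\Ot(\min\{n,\sqrt{T_{\min}}\}\,V^{m-1})$\\
ratio $1+\epsilon$ (Theorem~\ref{thm:fptas}) & $O(n^{2m-1}/\epsilon^{2m-2})$ & $O(n)+\Ot(\min\{n,\epsilon^{-\kappa}\}^{m+\gamma}/\epsilon^{2m-2})$
\end{tabular}
\end{center}
For two flowshops, the last row improves $O(n^3/\epsilon^2)$ to $O(n+1/\epsilon^{3+\gamma})$.

Theorem~\ref{thm:lower} shows that an exact algorithm of time $n^{O(1)}T_{\max}^{2m-2-\gamma}$, or an FPTAS of time $n^{O(1)}/\epsilon^{2m-2-\gamma}$, would decide formula satisfiability exponentially faster than exhaustive search. If that is impossible, then our exact algorithm has the optimal exponent when $R_0=T_0$. For approximation schemes a gap remains, which we describe in Section 7.

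Section 2 reformulates the problem. Sections 3 and 4 give the exact algorithms, Section 5 gives the approximation scheme, and Section 6 proves the lower bound.

\section{Single flowshop schedules and runs}

For each job let $a_j=\min\{r_j,t_j\}$ and $d_j=|r_j-t_j|$. For a job set $X$, let $a(X)$, $d(X)$, $R(X)$, $T(X)$ be the sums of $a_j$, $d_j$, $r_j$, $t_j$ over $X$. Let $X^+$ consist of the jobs of $X$ with $r_j\le t_j$, and let $X^-=X\setminus X^+$. Then
\[T(X)=a(X)+d(X^+),\qquad R(X)=a(X)+d(X^-).\]
The results of this section also hold for real processing times.

\subsection{The completion time of one flowshop}

A subset $Y$ of $G^+$ or of $G^-$ is always listed in nondecreasing order of $a_j$. With respect to this order, define
\[F(Y)=\max_{k\in Y}\Big(a_k+\sum_{j\in Y,\ j\ge k}d_j\Big),\qquad F(\emptyset)=0.\]
The value does not depend on how ties are broken, and $F(Y)\ge d(Y)$.

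\begin{lemma}\label{lem:one}
The minimum completion time of a job set $X$ on one flowshop is
\[a(X)+\max\{F(X^+),F(X^-)\}.\]
\end{lemma}
\begin{proof}
By Johnson's theorem \cite{johnson}, it is optimal to process $X^+$ in nondecreasing order of $a_j$, followed by $X^-$ in nonincreasing order of $a_j$. With the jobs numbered in this sequence, the completion time is $\max_k(\sum_{j\le k}r_j+\sum_{j\ge k}t_j)$. For $k\in X^+$, the $k$-th term is $a(X)+a_k+\sum_{j\ge k,\,j\in X^+}d_j$. For $k\in X^-$, it is $a(X)+a_k+\sum_{j\le k,\,j\in X^-}d_j$.
\end{proof}

In particular, exchanging $r_j$ and $t_j$ in all jobs preserves the makespan of every partition. This is the duality of \cite{wcw}.

\subsection{Runs}

A {\it configuration} is a pair $(\alpha,z)\in\mathbb{R}^m\times\mathbb{R}^m$, and its {\it totals} are $\sum_h\alpha_h$ and $\sum_hz_h$. Let $v_{j,h}$ be the configuration with $\alpha_h=a_j$, $z_h=d_j$, and zeros elsewhere.

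Let $Y$ be $G^+$ or $G^-$. A {\it run} on $Y$ starts at a configuration $(0,z)$ with $z\ge0$, and assigns the jobs of $Y$ in order. Job $j$ may go to flowshop $h$ only if currently $z_h\ge a_j$, and then $v_{j,h}$ is added to the configuration.

\begin{lemma}\label{lem:run}
A partition $(Y_1,\ldots,Y_m)$ of $Y$ is produced by a run ending at $(\alpha,f)$ if and only if $\alpha_h=a(Y_h)$ and $f_h\ge F(Y_h)$ for all $h$.
\end{lemma}
\begin{proof}
The run must start with $z_h=f_h-d(Y_h)$. The condition for a job $k\in Y_h$ then reads $f_h-\sum_{j\in Y_h,\,j\ge k}d_j\ge a_k$. These conditions, together with $f_h\ge d(Y_h)$, say that $f_h\ge F(Y_h)$.
\end{proof}

Fix a deadline $C\ge T_{\max}/m$; no smaller deadline can be met. A {\it $C$-run} is a run on $G^+$ that starts with $\sum_hz_h=mC-T_0$, or a run on $G^-$ that starts with $\sum_hz_h=mC-R_0$. Equivalently, it is a run that ends with $\sum_hz_h=mC-a(G)$.

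\begin{lemma}\label{lem:match}
$\Opt\le C$ if and only if some $C$-run on $G^+$ ends at a configuration $(\alpha,f)$ and some $C$-run on $G^-$ ends at $(C\one-\alpha-f,\,f)$. Two such runs give a schedule of makespan at most $C$. If $C$ and all times are integers, it suffices to consider integer configurations.
\end{lemma}
\begin{proof}
Given a partition $(X_1,\ldots,X_m)$ of makespan at most $C$, put $f_h=C-a(X_h)$. Then $f_h\ge F(X_h^\pm)$ by Lemma~\ref{lem:one}, and Lemma~\ref{lem:run} gives the two runs. Conversely, the two runs define sets $X_h$ with $a(X_h)=C-f_h$ and $F(X_h^\pm)\le f_h$.
\end{proof}

A set of configurations is {\it level} if all its members have the same totals. In a level set, the two coordinates of any one flowshop can be omitted, which leaves $2m-2$ dimensions. We use the following standard consequence of fast polynomial multiplication.
\begin{quote}
{\bf Fact A.} Let $P$ and $Q$ be sets of integer points in fixed dimension, each contained in a translate of a box with $W$ integer points. Then $P+Q=\{x+y:x\in P,\,y\in Q\}$ can be computed in time $W\log^{O(1)}W$. A given member of $P+Q$ can be split into summands, by scanning $P$, within the same time.
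\end{quote}

\section{A faster pseudo-polynomial time algorithm}

Without the conditions $z_h\ge a_j$, the ends of all runs could be computed by a balanced tree of sumsets. The conditions matter only when some $z_h$ is close to the current value $a_j$, and such configurations lie in thin slabs. We therefore use sumsets outside the slabs and recursion inside them. A similar division is familiar from counting lattice paths under a monotone boundary. We describe the method in a form that also serves Section 5.

A {\it step} consists of an integer threshold $\theta\ge0$ and, for every nonempty $H\subseteq\{1,\ldots,m\}$, a nonempty set $K^H$ of nonnegative integer configurations that vanish outside $H$. All members of all the sets $K^H$ have the same totals, called the totals of the step. The {\it open set} of $x=(\alpha,z)$ is $H=\{h:z_h\ge\theta\}$. The step maps $x$ to the set $x+K^H$, or to the empty set if $H=\emptyset$.

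Consider $L$ steps with thresholds $\theta_1\le\cdots\le\theta_L$, placed at the leaves of a balanced binary tree. A node is an interval $I=[l,r]$ of steps. Let $K_I^H=K_l^H+\cdots+K_r^H$. Call a configuration {\it critical} for $I$ if $\theta_l\le z_h<\theta_r$ for some $h$.

\algbox{{\bf Algorithm Push}$(I,S)$\\
{\sc input}: a node $I=[l,r]$ and a level set $S$\\
{\sc output}: the image of $S$ under steps $l,\ldots,r$\\[1mm]
1. let $S^*$ consist of the members of $S$ that are critical for $I$;\\
2. for each $H\ne\emptyset$, let $S_H$ consist of the members of $S\setminus S^*$ with open set $H$ at step $l$;\\
3. $S'=\bigcup_H(S_H+K_I^H)$;\\
4. {\bf if} $I$ has children $I_1,I_2$ {\bf then} $S'=S'\cup\mbox{\bf Push}(I_2,\mbox{\bf Push}(I_1,S^*))$;\\
5. return $S'$.}

\begin{lemma}\label{lem:push}
Let $S$ be a level set of nonnegative integer configurations. Let $A,Z\ge1$ bound the two totals of $S$ plus those of all $L$ steps, and suppose that $L\le Z$ and $\theta_L\le Z$. Then the image of $S$ under the steps can be computed in time $(AZ)^{m-1}\log^{O(1)}(AZ)$. Within the same time, any given member of the image can be traced back through all steps to a member of $S$.
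\end{lemma}
\begin{proof}
Suppose that $x$ is not critical for $I=[l,r]$. A flowshop with $z_h\ge\theta_r$ is open in all steps of $I$. A flowshop with $z_h<\theta_l$ is closed at step $l$, receives nothing, and so stays closed. The open set $H$ is therefore constant, and the image of $x$ is $x+K_I^H$, or is empty if $H=\emptyset$. No configuration is critical for a leaf. Hence {\bf Push} is correct.

For the running time we ignore logarithmic factors. Let $D_I$ be the sum of the $z$-totals of the steps in $I$, and put
\[w_I=D_I+\theta_r-\theta_l+1,\qquad B=A^{m-1}Z^{m-2}.\]
Nodes of the same depth are disjoint intervals, so their values $w_I$ add up to at most $3Z$. After one flowshop is omitted, $K_I^H$ lies in a box with $(A+1)^{m-1}(D_I+1)^{m-1}=O(Bw_I)$ points. By Fact A, all the sets $K_I^H$ can be computed bottom-up in time $O(BZ)$ for each depth.

{\bf Push} is called once at every node. At the root, all sets lie in a box with $O(BZ)$ points. Now let $I$ have parent $I'=[l',r']$. Every configuration in the input or the output of $I$ arises from one that is critical for $I'$, by steps that raise each $z_h$ by at most $D_{I'}$. It therefore satisfies
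\[\theta_{l'}\le z_h<\theta_{l'}+w_{I'}\qquad\mbox{for some }h.\]
Split each $S_H$ into $m$ parts according to such an $h$, and in the part for $h$ omit a flowshop other than $h$. This part and $K_I^H$ lie in translates of a box with $(A+1)^{m-1}(Z+1)^{m-2}w_{I'}=O(Bw_{I'})$ points. Thus the work at $I$ is $O(Bw_{I'})$, and the work at each depth is $O(BZ)$. There are $O(\log Z)$ depths.

To trace back, we store all the sets. If the given configuration was produced in line 3, we split it into summands and then split its summand in $K_I^H$ down the subtree of $I$. Otherwise we trace it through $I_2$ and then through $I_1$. Each node is handled once, within the bounds above.
\end{proof}

To test an integer deadline $C\in[T_{\max}/m,\,2T_{\max}]$, make one step for each job $j$ of $G^+$, with threshold $a_j$ and $K^H=\{v_{j,h}:h\in H\}$. Let $S$ be the set of all integer starts of $C$-runs on $G^+$. Lemma~\ref{lem:push} applies with $A=T_{\min}$ and $Z=2mT_{\max}$, and gives the ends of all these runs. Do the same for $G^-$, and check the condition of Lemma~\ref{lem:match} by one lookup for each configuration. Binary search on $C$ gives the following theorem.

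\begin{theorem}\label{thm:exact}
For fixed $m\ge2$, an optimal schedule for $\prob$ can be constructed deterministically in time $\Ot((R_0T_0)^{m-1})$.
\end{theorem}

This replaces the factor $n$ in \cite[Theorem 3.1]{wcw} by a polylogarithmic factor.

\section{The case in which $R_0$ and $T_0$ are far apart}

By duality, assume $R_0\le T_0$, and let $V=R_0^2+T_0$. If $T_0\le2mR_0$, then Theorem~\ref{thm:exact} already gives time $\Ot(V^{m-1})$. So assume $T_0>2mR_0$. Every deadline $C$ under consideration then exceeds $2R_0$, and for every job set $X$,
\[a(X)+F(X^-)\le R(X)+\max_ja_j\le2R_0<C.\]
The condition on $F(X^-)$ can thus be dropped. Write configurations as $(\alpha,\tau)$ with $\tau=\alpha+z$. The proof of Lemma~\ref{lem:match} now gives:
\begin{quote}
{\bf Fact B.} $\Opt\le C$ if and only if some $C$-run on $G^+$ ends with a vector $\tau$ such that $C\one-\tau=(a(Y_1),\ldots,a(Y_m))$ for a partition $(Y_1,\ldots,Y_m)$ of $G^-$.
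\end{quote}

In a run on $G^+$, job $j$ may go to flowshop $h$ if $\tau_h\ge\alpha_h+r_j$. This always holds when $\tau_h\ge R_0$. Using an observation of \cite{wcw}, we {\it reduce} a configuration by erasing $\alpha_h$ whenever $\tau_h\ge R_0$. Let $\overline{P}$ be the set of reduced forms of the members of $P$.

\begin{lemma}\label{lem:red}
Let $P$ and $Q$ be level sets of nonnegative integer configurations, and let the members of $P+Q$ have $\sum_h\alpha_h=A\le R_0$ and $\sum_h\tau_h=T=O(T_0)$. Then $\overline{P+Q}$ can be computed from $\overline P$ and $\overline Q$ in time $\Ot((AR_0+T+1)^{m-1})$.
\end{lemma}
\begin{proof}
For each $U\subseteq\{1,\ldots,m\}$, we compute the reduced sums with $\{h:\tau_h<R_0\}=U$. Both summands of such a sum have $\tau_h<R_0$ for all $h\in U$, so they still carry these $\alpha_h$. Restrict $\overline P$ and $\overline Q$ to such members, keep only $\tau$ and $(\alpha_h)_{h\in U}$, add the two sets, and discard the sums that do not belong to $U$.

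When adding, we omit a flowshop outside $U$ if there is one, and any flowshop otherwise. Its remaining coordinates are determined by the totals. Every other flowshop takes at most $T+1$ values if it is outside $U$, and at most $(A+1)\min\{R_0,T+1\}$ values if it is in $U$. Both numbers are at most $AR_0+T+1$, and Fact A applies.
\end{proof}

Group the jobs of $G^+$ by the value of $a_j$. Since $a(G)\le R_0$, there are $L=O(\min\{n,\sqrt{R_0}\})$ groups. The set $H$ of flowshops that may receive jobs does not change within a group, and it can be read from the reduced configuration at the start of the group.

For each group and each $H$, compute the reduced form of $\sum_j\{v_{j,h}:h\in H\}$ by a balanced tree of applications of Lemma~\ref{lem:red}. Over the nodes of one depth, the numbers $AR_0+T+1$ add up to $O(V)$. Each tree therefore takes time $\Ot(V^{m-1})$.

Now begin with the reduced integer starts of the $C$-runs. For each group in turn, split the current set according to $H$, add to each part the corresponding set of the group by Lemma~\ref{lem:red}, and take the union. This again takes time $\Ot(V^{m-1})$ for each group. The vectors $(a(Y_h))_h$ of all partitions of $G^-$ are computed by one more tree of sumsets, in time $\Ot((R_0+n)^{m-1})$. We check Fact B, search on $C$, and recover a partition by scanning the stored sets.

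\begin{theorem}\label{thm:unbal}
For fixed $m\ge2$, an optimal schedule for $\prob$ can be constructed deterministically in time $\Ot\big(\min\{n,\sqrt{T_{\min}}\}\,(T_{\min}^2+T_{\max})^{m-1}\big)$.
\end{theorem}

Up to logarithmic factors, this improves \cite[Theorem 4.1]{wcw} by the factor $\max\{T_{\min},\,n\sqrt{T_{\min}}\}$.

\section{A faster approximation scheme}

In this section we count arithmetic operations, including comparisons and rounding to integers. Let $0<\epsilon\le1$, and scale the times so that $T_{\max}=1$. Then $1/m\le\Opt\le2$, so it suffices to find a schedule of makespan $\Opt+O(\epsilon)$. The {\it size} of job $j$ is $a_j+d_j$. Each of $G^+$ and $G^-$ has total size at most $1$, and $a(G)\le1$.

Jobs with small $a_j$ fall into few groups of almost equal thresholds, and we handle them by Lemma~\ref{lem:push}. Jobs with large $a_j$ are few. We handle them one at a time, pruning the configurations in such a way that only the {\it squares} of the errors add up.

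\subsection{Three preparatory lemmas}

We first merge tiny jobs, in the spirit of \cite{fjm}. A {\it bundle} is a set of jobs treated as one job, whose times are the sums of their times. A schedule of bundles gives a schedule of the jobs with no larger makespan, by running the operations of each bundle consecutively.

\begin{lemma}\label{lem:bundle}
In time $O(n+1/\epsilon)$, the jobs can be merged into $O(1/\epsilon)$ bundles so that $\Opt$ increases by $O(\epsilon)$.
\end{lemma}
\begin{proof}
Jobs of size greater than $\epsilon$ are left alone. Classify the others by their sign ($G^+$ or $G^-$) and by the interval $[i\epsilon,(i+1)\epsilon)$ containing $a_j/(a_j+d_j)$. In each of the $O(1/\epsilon)$ classes, merge the jobs greedily into bundles of size at most $2\epsilon$, all but at most one of which have size greater than $\epsilon$. This leaves $O(1/\epsilon)$ jobs and bundles. A bundle has the sign and the interval of its class.

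Take an optimal partition $(X_1,\ldots,X_m)$. If $X_h$ holds a fraction $\phi$ of the total size of a class, give it instead a fraction $\phi$ of every bundle of that class. Each of the $4m$ numbers $a(X_h^\pm),d(X_h^\pm)$ changes by at most $\epsilon$. The fractional assignments of the new bundles that give these same $4m$ numbers form a polytope, and a vertex of it splits at most $4m$ bundles. Take a vertex and assign the split bundles arbitrarily. The $4m$ numbers change by a further $O(\epsilon)$.

In $F(X_h^\pm)$, the terms with $a_k>2\epsilon$ are unchanged. Every other term is at most $2\epsilon$ plus the new value of $d(X_h^\pm)$, and hence at most $O(\epsilon)$ plus the old value of $F(X_h^\pm)$. Lemma~\ref{lem:one} completes the proof.
\end{proof}

From now on $G$ is the merged instance, with $n'\le n$ jobs, where $n'=O(1/\epsilon)$.

To {\it round} a nonnegative configuration to a grid of spacing $g$, round the partial sums $\alpha_1+\cdots+\alpha_h$ and $z_1+\cdots+z_h$ down to multiples of $g$, and take differences. This moves each coordinate by less than $g$ and does not increase the totals. It keeps coordinates nonnegative, zeros zero, and level sets level. The {\it vector} of an assignment $j\mapsto h(j)$ is $\sum_jv_{j,h(j)}$.

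\begin{lemma}\label{lem:group}
Let $Y$ be a set of $k\ge1$ jobs of total size $s$, and let $g>0$. In time $\Ot(k/\epsilon^{2m-2})$ we can compute, for all $H\ne\emptyset$, sets $K^H$ of nonnegative configurations on the grid of spacing $g$ with these properties.
\begin{enumerate}
\item The members of $K^H$ vanish outside $H$. Their totals are the same for all members and all $H$, and are at most $a(Y)$ and $d(Y)$.
\item The vector of every assignment of $Y$ to $H$ is within $2\epsilon s+g$ of a member of $K^H$, in the maximum norm.
\item For every member of $K^H$, an assignment of $Y$ to $H$ with vector within that distance can be recovered in the same time.
\end{enumerate}
\end{lemma}
\begin{proof}
Use a balanced tree of height at most $\lambda$, where $1\le\lambda=O(\log(2/\epsilon))$, with the set $\{v_{j,h}:h\in H\}$ at leaf $j$. At an internal node whose jobs have total size $s'$, round the sets of both children to spacing $\epsilon s'/\lambda$ and add them. The coordinates lie in $[0,s']$, so this takes time $\Ot((\lambda/\epsilon)^{2m-2})$ by Fact A. The node introduces an error of at most $2\epsilon s'/\lambda$. These errors add up to at most $2\epsilon s/\lambda$ at each depth, and to at most $2\epsilon s$ in all. Finally, round the set at the root to spacing $g$. The totals at a node depend only on those at its children. Storing one preimage of each rounded point allows us to recover assignments.
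\end{proof}

An {\it $\eta$-kernel} of a finite set $P\subseteq\mathbb{R}^k$ is a subset whose width in every direction is at least $1-\eta$ times that of $P$. Arya, da Fonseca, and Mount \cite[Theorem 1.1]{afm} proved the following. For fixed $k\ge3$ and $\gamma>0$, an $\eta$-kernel with $O(\eta^{-(k-1)/2})$ points can be computed in time $O(|P|\log(1/\eta)+\eta^{-(k-1)/2-\gamma})$. We combine this with the lifting of points to a paraboloid, as used for kernels in \cite{ahv}. Let $|\cdot|$ denote the Euclidean norm of a vector, and put $c=6m$.

\begin{lemma}\label{lem:trim}
Let $P$ be a finite level set with coordinates bounded by a constant, and let $1\le N\le n'$. In time $\Ot(|P|+N^{m-1+\gamma}/\epsilon^{2m-2})$ we can compute a subset $\mbox{\rm Trim}(P)$ of size $O(N^{m-1}/\epsilon^{2m-2})$ with the following property. If $x\in\mathbb{R}^{2m}$, $y\in P$, and $|x-y|\le c\epsilon$, then some $y'\in\mbox{\rm Trim}(P)$ satisfies
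\[|x-y'|^2\le|x-y|^2+\epsilon^2/N.\]
\end{lemma}
\begin{proof}
The set $P$ lies in a bounded part of an affine space of dimension $2m-2$. Divide that part into $O(\epsilon^{-(2m-2)})$ grid cells of diameter at most $\epsilon$. Lift each point $u\in P$ to $\mathbb{R}^{2m-1}$ by omitting one flowshop and appending the coordinate $|u|^2$. In each cell, keep an $\eta$-kernel of the lifted points, where $\eta=1/((c+1)^2N)$. The bounds on size and time follow from \cite{afm} with $k=2m-1$.

For fixed $x$, the value $|x-u|^2$ is an affine function of the lifted point. On the cell of $y$, it lies in $[0,(c+1)^2\epsilon^2]$. Passing to the kernel shortens the range of this function by at most an $\eta$ fraction. Hence it raises the minimum by at most $\eta(c+1)^2\epsilon^2=\epsilon^2/N$.
\end{proof}

\subsection{The algorithm and its analysis}

The algorithm has an integer parameter $L$ with $0\le L\le2/\epsilon$. Let $N$ be the number of jobs with $a_j\ge L\epsilon$.

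\algbox{{\bf Algorithm Table}$(Y,C)$\\
{\sc input}: $Y\in\{G^+,G^-\}$ and a deadline $C\in[1/m,3]$\\
{\sc output}: a set $P$ that approximates the ends of the $C$-runs on $Y$\\[1mm]
1. let $g=\epsilon/(L+1)$, and let $S$ be the set of all starts of $C$-runs on $Y$, rounded to spacing $g$;\\
2. {\bf for} $i=1,\ldots,L$: if the group $\{j\in Y:(i-1)\epsilon\le a_j<i\epsilon\}$ is nonempty, make a step for it,\\
\hspace*{8mm}with threshold $\max\{0,(i-4)\epsilon\}$ and the sets $K^H$ of Lemma~\ref{lem:group};\\
3. compute the image of $S$ under these steps by Lemma~\ref{lem:push}, in units of $g$;\\
4. let $P$ contain one point of the image from each grid cube of side $\epsilon$ that meets it;\\
5. {\bf for} each remaining job $j\in Y$, in order, {\bf do}\\
\hspace*{8mm}$P=\mbox{Trim}(\{y+v_{j,h}: y=(\alpha,z)\in P,\ 1\le h\le m,\ z_h\ge a_j-c\epsilon\})$;\\
6. return $P$.}

The set $S$ in line 1 is easy to list. It consists of all nonnegative grid points $(0,z)$ whose total is the starting total of a $C$-run, rounded down to a multiple of $g$.

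\begin{lemma}\label{lem:table}
Let $P$ be returned by {\bf Table}$(Y,C)$.
\begin{enumerate}
\item The end of every $C$-run on $Y$ is within Euclidean distance $c\epsilon$ of a point of $P$.
\item From any $(\alpha,f)\in P$ we can recover a partition $(Y_1,\ldots,Y_m)$ of $Y$ with $|a(Y_h)-\alpha_h|\le3\epsilon$ and $F(Y_h)\le f_h+(c+6)\epsilon$ for all $h$.
\end{enumerate}
The algorithm and the recovery take time $\Ot\big((n'+(L+1)^{2m-2}+N^{m+\gamma})/\epsilon^{2m-2}\big)$.
\end{lemma}
\begin{proof}
The rounding error in line 1 and the errors of Lemma~\ref{lem:group} for all groups add up to at most $g+2\epsilon+Lg=3\epsilon$.

(1) Fix a $C$-run. We follow it through the steps, beginning with its rounded start, and staying within the errors accumulated so far. Suppose that the run gives a job of group $i$ to flowshop $h$. Then it has $z_h\ge(i-1)\epsilon$ at the start of this group, because $z_h$ does not change before the first such job. Our configuration has $z_h\ge(i-4)\epsilon$ and $z_h\ge0$, so $h$ belongs to its open set $H$. The run thus assigns the group to $H$, and Lemma~\ref{lem:group} provides a member of $K^H$ with which to continue.

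After line 4, some point of $P$ is within $4\epsilon$ of the run in the maximum norm, and so at squared distance at most $32m\epsilon^2$. We claim that after $k$ iterations of line 5, some $y\in P$ is at squared distance at most $(32m+k/N)\epsilon^2$ from the run. For $k\le N$ this bound is at most $c^2\epsilon^2$. If the run next gives job $j$ to flowshop $h$, then $y$ has $z_h\ge a_j-c\epsilon$. So $y+v_{j,h}$ is formed in line 5, at the same distance from the run. By Lemma~\ref{lem:trim}, trimming adds at most $\epsilon^2/N$ to the squared distance. This proves the claim and (1).

(2) Trace $(\alpha,f)$ back to a start $(0,z^0)\in S$, and recover the assignments of the groups. Add the exact vectors $v_{j,h}$ of the resulting assignment to $(0,z^0)$, one at a time. At all boundaries between groups, and throughout line 5, this exact sequence is within $3\epsilon$ of the traced one in the maximum norm. When a job $j$ of group $i$ goes to $h$, the exact sequence therefore has $z_h\ge(i-7)\epsilon\ge a_j-7\epsilon$. For a job of line 5, it has $z_h\ge a_j-(c+3)\epsilon$. Raising all coordinates of $z^0$ by $(c+3)\epsilon$ turns the sequence into a run, and Lemma~\ref{lem:run} gives (2).

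Line 2 takes time $\Ot(n'/\epsilon^{2m-2})$. In line 3, Lemma~\ref{lem:push} applies with $A,Z=O((L+1)/\epsilon)$. Line 5 makes at most $N$ calls of Lemma~\ref{lem:trim}, each on $O(N^{m-1}/\epsilon^{2m-2})$ points.
\end{proof}

To test a deadline $C$, compute the tables $P^+$ and $P^-$ for $G^+$ and $G^-$. Map each $(\alpha,f)\in P^+$ to $(C\one-\alpha-f,f)$. Look for a mapped point and a point of $P^-$ that lie in equal or touching cubes of a grid of side $3c\epsilon$. This needs only sorting and lookups. If $\Opt\le C$, such a pair exists by Lemmas~\ref{lem:match} and~\ref{lem:table}(1). Conversely, any such pair $(\alpha,f)\in P^+$, $(\alpha',f')\in P^-$ has
\[\alpha_h+\alpha'_h+f_h=C+O(\epsilon),\qquad f_h'=f_h+O(\epsilon).\]
By Lemmas~\ref{lem:table}(2) and~\ref{lem:one}, it gives a schedule of makespan at most $C+O(\epsilon)$.

Regard the test as failing for $C<1/m$. Binary search over the multiples of $\epsilon$ finds a successful $C$ such that $C-\epsilon$ fails. Then $C<\Opt+\epsilon$, and we have a schedule of makespan $\Opt+O(\epsilon)$.

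It remains to choose $L$. Let $\kappa=(2m-2)/(3m-2)$, so that $(1-\kappa)(2m-2)=\kappa m\ge1$. If $n\le\epsilon^{-\kappa}$, take $L=0$ and use $N=n'\le n$. Otherwise take $L=\lceil\epsilon^{\kappa-1}\rceil$. Then $N\le1/(L\epsilon)\le\epsilon^{-\kappa}$, because $a(G)\le1$, and both $(L+1)^{2m-2}$ and $n'$ are $O(\epsilon^{-\kappa m})$. Dividing $\epsilon$ by a suitable constant at the outset, we obtain the following theorem.

\begin{theorem}\label{thm:fptas}
Fix $m\ge2$ and $\gamma>0$, and let $\kappa=(2m-2)/(3m-2)$. For every $0<\epsilon\le1$, a schedule for $\prob$ of makespan at most $(1+\epsilon)\Opt$ can be constructed deterministically with
\[O(n)+\Ot\big(\min\{n,\epsilon^{-\kappa}\}^{m+\gamma}/\epsilon^{2m-2}\big)\]
arithmetic operations.
\end{theorem}

Compared with \cite[Theorem 5.2]{wcw}, the exponent of $n$ falls from $2m-1$ to $m+\gamma$ with the same exponent of $1/\epsilon$, and this factor stops growing once $n$ exceeds $\epsilon^{-\kappa}$. Since $\kappa<2/3$, a small $\gamma$ gives the bound $O(n+1/\epsilon^{8m/3-2})$.

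\section{A lower bound for $\prob$}

Our reduction builds on that of Bringmann, D\"urr, and W\k{e}grzycki \cite{bdw}. From it we take the groups that must be split equally, the blocks of variables, and the machine that collects unused items. Consistency is enforced by a sum of squares, the idea behind the average-free sets in \cite{abhs,bdw}. Two further features are needed here: each flowshop checks two large sums, and inequalities on prefixes allow us to evaluate an arbitrary formula.

An instance of {\sc Guarded Partition} consists of multisets $\mathcal G_1,\ldots,\mathcal G_p$ of vectors $w=(w_1,w_2,w_3)\in\mathbb{Z}^3$, called groups, and integers $\theta_1,\ldots,\theta_p$. Group $i$ has $ms_i$ vectors, where $s_i\ge1$, and the sum of all vectors is zero. A solution divides the vectors into $m$ parts such that, in every part:
\begin{enumerate}
\item[(i)] there are exactly $s_i$ vectors from $\mathcal G_i$, for every $i$;
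\item[(ii)] the vectors add up to zero;
\item[(iii)] for every $i$, the values $w_3$ of the vectors from $\mathcal G_1,\ldots,\mathcal G_{i-1}$ add up to at least $\theta_i$.
\end{enumerate}

\begin{lemma}\label{lem:guard}
Given an instance with $\nu$ vectors, put $W_0=1+\sum_w(|w_1|+|w_2|)$ and $E=1+\max_i|\theta_i|+\sum_w|w_3|$. In polynomial time we can construct $\nu+2m$ jobs and a deadline $C=O(\nu^2EW_0)$, with $R_0=T_0=mC$, such that $\Opt\le C$ if and only if the instance has a solution.
\end{lemma}
\begin{proof}
Let $W=4EW_0$, $\sigma_i=s_1+\cdots+s_i$, and $\rho_i=(\sigma_{i-1}+1)W+(2\theta_i-1)W_0$. For $w\in\mathcal G_i$, create a {\it vector job} with
\[r=\rho_i+w_1,\qquad t=r+W+2w_3W_0+w_2.\]
Add $m$ {\it openers} $(0,W)$ and $m$ {\it closers} $((\sigma_p+1)W,0)$, and let $C=\sum_is_i\rho_i+(\sigma_p+1)W$. Then $R_0=T_0=mC$. Each vector job has $0<r<t$ and $|r-(\sigma_{i-1}+1)W|<W/2$. So the list of $G^+$ has the openers first, followed by the groups in order.

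In a schedule of makespan at most $C$, all processors are busy throughout $[0,C]$. Each flowshop therefore has a job with $r=0$ and a job with $t=0$. Hence its job set $X$ has exactly one opener and one closer, and $R(X)=T(X)=C$. For such a set $X$, Lemma~\ref{lem:one} says that the deadline is met if and only if $F(X^+)\le d(X^+)$. This means that each vector job has nonnegative {\it slack}, defined as the sum of $d_j$ over the jobs before it in $X^+$, minus its own $r$.

Consider a job of group $i$ that is preceded in $X^+$ by $k$ vector jobs, whose values $w_3$ add up to $\psi$. Its slack is
\[(k-\sigma_{i-1})W+(2(\psi-\theta_i)+1)W_0+\xi,\qquad|\xi|<W_0,\]
and the last two terms together are less than $W/2$ in absolute value. Thus the slack is nonnegative if and only if
\begin{equation}\label{eq:slack}
k>\sigma_{i-1},\qquad\mbox{or}\qquad k=\sigma_{i-1}\ \mbox{ and }\ \psi\ge\theta_i.
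\end{equation}
A solution of the instance therefore gives a schedule that meets the deadline.

Conversely, take such a schedule, and let a flowshop have $k'$ vector jobs. The equation $T(X)=R(X)$ reads $(k'-\sigma_p)W+2W_0\sum w_3+\sum w_2=0$, with sums over its vectors. This forces $k'=\sigma_p$ and $\sum w_3=\sum w_2=0$. The flowshop has at least $\sigma_{i-1}$ jobs from groups before $i$. This is clear if it has no job from group $i$ or later, and otherwise it follows from (\ref{eq:slack}) for the first such job. There are only $m\sigma_{i-1}$ of these jobs in all, so equality holds on every flowshop, which proves (i). Now $R(X)=C$ gives $\sum w_1=0$, which completes (ii). Finally, (\ref{eq:slack}) for the first job of each group gives (iii).
\end{proof}

\begin{lemma}\label{lem:formula}
Given a formula over $\wedge,\vee,\neg$ with $N$ variables and size $N^{O(1)}$, we can construct $N^{O(1)}$ instances of {\sc Guarded Partition} in time $2^{o(N)}$, so that the formula is satisfiable if and only if one of them has a solution. Each instance has $\nu,E\le2^{o(N)}$ and $W_0\le2^{N/(2m-2)+o(N)}$.
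\end{lemma}
\begin{proof}
Move the negations to the variables. Replace literals by edges, conjunctions by series compositions, and disjunctions by parallel compositions. This gives an acyclic graph with nodes $0,\ldots,q$ in topological order, in which every node except $q$ has an outgoing edge. An assignment satisfies the formula if and only if some path from $0$ to $q$ carries only true literals.

Let $b=\lceil\sqrt N\rceil$. After padding, divide the variables into $b$ blocks of $b$ variables each. An assignment to a block is an integer $x\in[0,2^b)$. Distribute the blocks over the $2m-2$ {\it slots} $(h,e)$, where $1\le h<m$ and $e\in\{1,2\}$, with at most $\beta=\lceil b/(2m-2)\rceil$ blocks in each slot. We call $h$ the {\it owner} of the blocks in slot $(h,e)$.

\medskip\noindent{\it Selections.} We make $q+b$ lists of {\it choices} $(B,x,\mu,\ell,\pi)$, where $B$ is a block. The owner of a choice is that of $B$, and $\ell$ is its {\it length}.
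\begin{itemize}
\item The list of a node $u<q$ contains $(B,x,1,v-u,v^2-u^2)$ for each edge $(u,v)$ and each $x$ that makes its literal true, where $B$ is the block of that literal. It also contains a null choice $(B_1,0,0,0,0)$, where $B_1$ is the first block.
\item The list of a block $B$ contains $(B,x,-k,0,0)$ for all $x$ and all $0\le k\le q$.
\end{itemize}
A {\it selection} takes one choice from each list. It is {\it valid} if, with sums over the selected choices:
\begin{enumerate}
\item[(a)] $\sum\mu=\sum\mu x=0$ for each block, and $\sum\mu x^2=0$ for each owner;
\item[(b)] $\sum\ell=q$ and $\sum\pi=q^2$;
\item[(c)] for each $u<q$, the choices selected at nodes before $u$ have total length at least $u$.
\end{enumerate}
A satisfying assignment gives a valid selection. Take the edges of a true path, the null choice at all other nodes, and for each block its assignment together with the number $k$ of path edges that use it.

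Conversely, take a valid selection, and let $(B,x,-k,0,0)$ be selected for block $B$. By (a), exactly $k$ selected edges use $B$, with values $x_1,\ldots,x_k$ that add up to $kx$. The block thus contributes $\sum_i(x_i-x)^2\ge0$ to the sum $\sum\mu x^2$ of its owner. By (a) again, all $x_i$ equal $x$. So one assignment makes the literals of all selected edges true.

List the selected edges as $(u_i,u_i+\ell_i)$ in increasing order of $u_i$, and let $c_i=\ell_1+\cdots+\ell_{i-1}$. Then $c_i\ge u_i$ by (c), and by (b),
\[\sum_i\big((c_i+\ell_i)^2-c_i^2\big)=q^2=\sum_i\big((u_i+\ell_i)^2-u_i^2\big).\]
Hence $\sum_i\ell_i(c_i-u_i)=0$, and so $c_i=u_i$ for all $i$. The selected edges form a path from $0$ to $q$, and the formula is satisfiable.

\medskip\noindent{\it Encoding.} Let $Q=(q+1)^22^b$, and let $\Gamma=1+q+b+q^2+2\sum(1+|\mu|x^2+\pi)$, with the sum over all choices. Suppose that $B$ is block number $i\in\{0,\ldots,\beta-1\}$ of slot $(h,e)$. Encode a choice $(B,x,\mu,\ell,\pi)$ by the vector
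\[(\Gamma^{h-1}+\mu x^2\Gamma^{m-1}+\pi\Gamma^m,\ 0,\ -\ell),\]
with $\mu(1+(q+1)x)\Gamma^{m+1}Q^i$ added to coordinate $e$.

Each list becomes a group containing two copies of the vector of each choice. If this gives $s+1$ {\it real} vectors, add $(m-1)s-1$ zero vectors, so that the group has $ms$ vectors. The groups of the nodes come first, in order, followed by those of the blocks. Let $\Lambda_u$ be the total length of all real vectors of nodes before $u$. The group of node $u$ has threshold $u-\Lambda_u$. All later groups have threshold $-\Lambda_q$, for which (iii) always holds.

We make one instance for each tuple of nonnegative integers $(k_h,\pi_h,\ell_h)_{h<m}$ with $\sum k_h=q+b$, $\sum\pi_h=q^2$, and $\sum\ell_h=q$. Put
\[y_h=(k_h\Gamma^{h-1}+\pi_h\Gamma^m,\ 0,\ -\ell_h)\qquad(h<m),\]
and choose $y_m$ so that $y_1+\cdots+y_m$ is the sum of all real vectors. The last group is $\{-y_1,\ldots,-y_m\}$. There are $N^{O(1)}$ instances. The numbers $\nu$, $E$, and $\Gamma$ are $2^{O(\sqrt N)}$, and $Q^\beta\le2^{N/(2m-2)+O(\sqrt N\log N)}$. This gives the stated bounds.

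\medskip\noindent{\it Correctness.} Given a valid selection, put one copy of each selected vector in the part of its owner, and put all other real vectors in part $m$. Fill the parts with zero vectors to satisfy (i), and put $-y_h$ in part $h$. Let $k_h$, $\pi_h$, $\ell_h$ be the number of selected choices owned by $h$ and their sums of $\pi$ and $\ell$. For this tuple, (ii) holds in parts $h<m$ by (a), and then also in part $m$. In part $m$, condition (iii) is exactly (c). It also holds in the other parts, because every node has an unselected real vector of positive length, so that the selected length before $u$ is at most $\Lambda_u-u$.

Given a solution, number the parts so that part $h$ contains $-y_h$. Let $h<m$. In the first coordinate of (ii), the coefficients of $\Gamma^0,\ldots,\Gamma^m$ are less than $\Gamma$ in absolute value, and the other terms are multiples of $\Gamma^{m+1}$. So all these coefficients vanish. Part $h$ therefore has exactly $k_h$ real vectors, all owned by $h$, with $\sum\mu x^2=0$ and $\sum\pi=\pi_h$. Parts $1,\ldots,m-1$ thus hold $q+b$ real vectors. They hold at least one from each list, since part $m$ takes only $s$ of its $s+1$ real vectors. Hence these vectors form a selection.

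In a selection, each block has $|\sum\mu|\le q$ and $|\sum\mu(1+(q+1)x)|<Q$. The remaining terms in the first two coordinates of (ii) therefore force $\sum\mu(1+(q+1)x)=0$ for each block, and hence $\sum\mu=\sum\mu x=0$. This proves (a). The third coordinate of (ii) completes (b), and (iii) for part $m$ gives (c).
\end{proof}

Together, the two lemmas reduce formula satisfiability to $N^{O(1)}$ scheduling instances with $n\le2^{o(N)}$ and $R_0=T_0=mC\le2^{N/(2m-2)+o(N)}$. Since makespans are integers, an approximation scheme run with $\epsilon=1/(2C)$ also decides whether $\Opt\le C$. We have proved the following theorem.

\begin{theorem}\label{thm:lower}
Fix $m\ge2$ and $0<\gamma<1$. Suppose that $\prob$, on instances with $R_0=T_0$, has an exact algorithm of time $n^{O(1)}T_{\max}^{2m-2-\gamma}$, or an approximation scheme of time $(n\log T_{\max})^{O(1)}/\epsilon^{2m-2-\gamma}$. Then satisfiability of polynomial-size formulas over $\wedge,\vee,\neg$ with $N$ variables can be decided, in the same model of computation, in time
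\[2^{(1-\gamma/(2m-2))N+o(N)}.\]
\end{theorem}

\section{Conclusion}

For a fixed number of two-stage flowshops, an optimal schedule can be found in time $\Ot((R_0T_0)^{m-1})$. For $R_0=T_0$, the exponent is optimal unless formula satisfiability has an exponentially faster algorithm. The problem also has an FPTAS whose operation count is linear in $n$, with an additive term in $1/\epsilon$. The hidden constants in our algorithms grow at least exponentially with $m$.

Two gaps remain. For approximation schemes of time $O(n+1/\epsilon^{\,t})$, our conditional lower bound is $t\ge2m-2$, whereas Theorem~\ref{thm:fptas} achieves every $t>2m-2+\kappa m$. For two flowshops, this places the best exponent between $2$ and $3$. We also do not know whether the factor $\min\{n,\sqrt{T_{\min}}\}$ in Theorem~\ref{thm:unbal} can be removed.

\end{document}
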